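# Neural Networks Learn Low-Dimensional Representations Plus a Flat Bulk at Any Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-layer neural network (NN) of width $m$, with Gaussian inputs in $\mathbb R^d$ and a target that depends on $k$ directions. When the biases are frozen, the first-layer weights are known to collapse onto these directions if the weight decay exceeds a constant threshold. We ask what the irrelevant block $W_\perp$ looks like below the threshold, where it need not vanish.

We prove that it is *flat*. For every positive weight decay, at every local minimum of the regularized population risk, all $d-k$ singular values of $W_\perp$ lie in an interval whose length does not grow with $m$ or $d$. The bound covers every Lipschitz activation and is sharp up to an absolute constant. It follows that $\|W_\perp\|_{\rm op}/\sqrt m=O(\min(m,d)^{-1/2})$, although there are single-index targets for which every local minimum has $\|W_\perp\|_F\asymp\sqrt m$. For smooth activations, we also show that noisy online SGD makes $\|W_\perp\|_{\rm op}/\sqrt m$ small from an arbitrary starting point, using a number of samples linear in $d$ and independent of $m$. Finally, we derive guarantees on direction recovery, rank and compression.

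## 1 Introduction

A basic test of representation learning is whether a trained NN finds the few input directions on which its target depends. Mousavi-Hosseini, Park, Girotti, Mitliagkas and Erdogdu [MPG+23] proved that it does in a general student–teacher model. They train the first layer $W$ of a two-layer NN by online stochastic gradient descent (SGD), keeping the biases and second layer frozen. The component $W_\perp$ orthogonal to the teacher directions then satisfies $\|W_\perp\|_F/\sqrt m\to0$. Their theorem needs a weight decay above a constant threshold, and they leave smaller values open.

Tsikouras, Pantis, Mitliagkas and Tzamos [TPMT25] removed the threshold by changing the model. If the biases are trained without a penalty, then $W_\perp=0$ at every second-order stationary point. They also showed, with one neuron, that this fails when the bias is frozen. A neuron that cannot move its bias can use irrelevant inputs as noise to reshape its activation.

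Both works ask whether $W_\perp$ vanishes. We ask: **when it does not vanish, what is its shape?** In particular, can a local minimum contain a large singular value in an irrelevant direction, which would be mistaken for a learned feature?

We show that it cannot. The NN may place a constant fraction of its weight in irrelevant directions, but it must spread that weight evenly. Our contributions are as follows.

- In Theorem 2, we prove that at every local minimum the singular values of $W_\perp$ lie in a window of length $\sqrt3\varrho/\lambda$. Here $\lambda$ is the weight decay and $\varrho$ measures the residual. Thus collapse in *operator norm* has no threshold. Proposition 3 shows that collapse in Frobenius norm does have one.
- In Theorem 4, we prove that noisy online SGD achieves collapse in operator norm with $O(d)$ samples, from any starting point.
- We give three applications.
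  - For single-index targets with a linear component, the top singular vector of a tanh NN recovers the teacher direction. At local minima the angle is $O(1/\sqrt{m\min(m,d)})$.
  - A local minimum that does not collapse in Frobenius norm has rank of order $\min(m,d)$.
  - Every local minimum can nevertheless be compressed to rank $k$, provided the activations are smoothed.

Section 2 gives the setting and the key lemma, Section 3 the main results, and Section 4 the applications. Section 5 discusses limitations. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_{L^p}$ for norms of random variables. The symbol $\circ$ is the entrywise product. We write $\ell'$ and $\ell''$ for derivatives of the loss in its first argument, evaluated at $(\hat y,y)$. Constants $c,C>0$ may change from line to line and never depend on $m$, $d$ or $T$.

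### 1.1 Related work

**Confinement to the teacher subspace.** Besides [MPG+23, TPMT25], exact confinement is proved in [ZGBL26] for local minima of bias-free ReLU students with non-negative output weights and ReLU teachers. These results give conditions under which $W_\perp$ vanishes. Ours constrain $W_\perp$ whether or not it vanishes, for arbitrary links, biases and output signs.

**Spectra of trained weights.** One large gradient step produces a spike over a bulk inherited from initialization [BES+22]. With large steps and no first-layer weight decay, SGD creates spikes inside $W_\perp$ itself [DD26]. The bulk studied here is a property of the minimizers, and Theorem 2 shows that such spikes cannot be present at a local minimum.

**Symmetry and second-order conditions.** At infinite width, gradient flow preserves the symmetries of the target if the initialization shares them [HC22]. We work at finite width and assume no symmetry of the weights. A classical relative of Theorem 2 is that local minimizers of the frame potential are tight frames [BF03]. Perturbing neurons separately to remove cross terms from the Hessian is related to the random-sign argument of [BL20].

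**Noisy SGD.** Global guarantees for noisy training [MMN18, MWE25] can require time exponential in $d$. We need only a small time-averaged Fisher information, a notion of stationarity that we take from [BCE+22]. We combine it with the splitting of a Langevin step into a gradient step and a heat step [Wib18].

## 2 Preliminaries: Neural Networks and the Irrelevant Weights

The student is
$$\hat y(x;W)=\sum_{i=1}^m a_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad |a_i|\le 1/m,$$
where the $w_i$ are the rows of $W\in\mathbb R^{m\times d}$. The vectors $a$ and $b$ are fixed and otherwise arbitrary. The following assumption is in force throughout.

**Assumption 1 (Teacher).** We have $x\sim\mathcal N(0,I_d)$ and $y=g(Ux;\epsilon)$. Here $U\in\mathbb R^{k\times d}$ has orthonormal rows, $g$ is measurable, $\epsilon$ is independent of $x$, and $n:=d-k\ge2$.

We choose coordinates in which $x=(x_\parallel,z)$, with $x_\parallel=Ux$ and $z\in\mathbb R^n$. Accordingly $W=[W_\parallel\ \ W_\perp]$. The rows of $W_\perp\in\mathbb R^{m\times n}$ are denoted $v_i$, and
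$$s_{\max}=\max_{\|e\|=1}\|W_\perp e\|=\|W_\perp\|_{\rm op},\qquad s_{\min}=\min_{\|e\|=1}\|W_\perp e\|.$$
The regularized population risk is
$$\mathcal R_\lambda(W)=R(W)+\frac{\lambda}{2m}\|W\|_F^2,\qquad R(W)=\mathbb E\,\ell(\hat y(x;W),y).$$
Our $\lambda$ is the parameter $\tilde\lambda$ of [MPG+23]. For smooth activations and decaying steps, they require $\lambda>1+\mathbb E|y|$.

We use one of two further assumptions. The second is a special case of the first and includes tanh.

**Assumption 2.A (Lipschitz activation).** The activation $\sigma$ is 1-Lipschitz. The loss is non-negative and $C^2$ in its first argument, with $0<\ell''\le1$ and $\mathbb E\,\ell(0,y)<\infty$.

**Assumption 2.B (Smooth activation).** We have $\sigma\in C^3$ with $|\sigma|,|\sigma'|,|\sigma''|\le1$ and $|\sigma'''|\le2$. The loss is $\frac12(\hat y-y)^2$, and $|y|\le K$.

We measure the residual by
$$\varrho=\varrho(W)=\big\|\ell'/\sqrt{\ell''}\big\|_{L^4}.$$
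For the squared loss, $\varrho=\|\hat y-y\|_{L^4}$, which is at most $1+K$ under Assumption 2.B. For the logistic loss with $y=\pm1$ and $|\sigma|\le1$, we have $\varrho\le\sqrt e$. For ReLU with the squared loss, every local minimum satisfies (see Appendix B.1)
$$\varrho\le(1+\lambda^{-1/2})\big(\|y\|_{L^4}+\|b\|_\infty\big).\tag{2.1}$$

### 2.1 Warm-Up: Rotating One Neuron at a Time

Fix orthonormal $e_1,e_2\in\mathbb R^n$. Let $z_j=\langle e_j,z\rangle$, and let $\partial_j$ be the derivative along $e_j$. The operator $L=z_1\partial_2-z_2\partial_1$ generates the rotations of this irrelevant plane.

Rotating all neurons together leaves $\mathcal R_\lambda$ unchanged. At a local minimum, slightly rotating a single neuron cannot decrease it. Comparing these two moves gives the following.

**Lemma 1.** *Under Assumption 2.A, every local minimum of $\mathcal R_\lambda$ satisfies*
$$\mathbb E\big[\ell''\,(L\hat y)^2\big]\le\frac{\|W_\perp e_1\|^2+\|W_\perp e_2\|^2}{m^2}.$$

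For an arbitrary $W$, the same bound holds with $m$ in place of $m^2$. Local minimality gains a full factor of the width, and the next section transfers this gain to the spectrum.

## 3 Flatness of the Irrelevant Weights

### 3.1 Local Minima

**Theorem 2.** *Under Assumption 2.A, for every $\lambda>0$, every local minimum $W$ of $\mathcal R_\lambda$ with $\varrho<\infty$ satisfies*
$$s_{\max}-s_{\min}\le\frac{\sqrt3\,\varrho}{\lambda}.\tag{3.1}$$
*Moreover,*
$$\|W_\perp\|_{\rm op}\le\frac{\varrho}{\lambda}\Big(\sqrt3+\sqrt{\frac{m}{d-k}}\Big),\qquad \|W_\parallel^\top W_\perp\|_{\rm op}\le\frac{\sqrt6\,\varrho}{\lambda}\,\|W_\perp\|_{\rm op}.\tag{3.2}$$

For comparison, an $m\times n$ matrix with independent $\mathcal N(0,1/d)$ entries has its singular values in a window of length at most about 2. So the irrelevant block of every local minimum is, up to a constant, as flat as a random matrix. A direction on which a constant fraction of the neurons has constant weight gives a singular value of order $\sqrt m$.

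**Remark.** The theorem also applies when $a$ or $b$ is trained, with or without a penalty, since a joint local minimum is a local minimum in $W$. If $\|a\|_\infty>1/m$, the same proof replaces $\varrho$ by $m\|a\|_\infty\varrho$. Under Assumption 2.B, the proof covers every critical point with a positive semidefinite Hessian.

Appendix D shows that $\sqrt3$ in (3.1) cannot be replaced by any number below $1/\sqrt{2\pi}$. It also shows that some curvature of the loss is necessary.

The next result shows that the bulk can be large. We draw $a$ and $b$ as in [MPG+23].

**Proposition 3.** *Take $\sigma=\tanh$, the squared loss and $k=1$. Let $ma_i\sim{\rm Unif}[-1,1]$ and $b_i\sim{\rm Unif}\{\pm1\}$ be independent. Fix $\mu\ne0$ and*
$$0<\lambda<\lambda_c:=|\mu\tanh''(1)|\approx0.64|\mu|.$$
*There is $c=c(\mu,\lambda)>0$ with the following property. Suppose $y=f(x_\parallel)$, where $f(0)=\mu$ and $f$ is $c$-Lipschitz, and let $m\ge1/c$. Then, with probability at least $1-3e^{-cm}$, every local minimum of $\mathcal R_\lambda$ has*
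$$\|W_\perp\|_F^2\ge cm.$$

Thus, for $|\mu|\ge1$, the threshold of [MPG+23] has the right order for the Frobenius norm. In this example $s_{\max}^2\ge cm/\min(m,n)$, so the first bound in (3.2) has the optimal dependence on both $m$ and $d$.

### 3.2 Stochastic Gradient Descent

Let $\bar W$ be any matrix whose rows have norm at most $B$. For instance, it may have been trained on another task and have large singular values in irrelevant directions. Fix a noise level $\theta>0$. Using fresh samples $(x^t,y^t)$, we run
$$
\begin{aligned}
W^0&=\bar W+\sqrt{\theta/(\lambda d)}\;N^0,\\
W^{t+1}&=(1-\eta\lambda)W^t-\eta m\,\chi(x^t)\,\nabla_W\ell\big(\hat y(x^t;W^t),y^t\big)+\sqrt{2\eta\theta/d}\;N^{t+1}.
\end{aligned}\tag{3.3}
$$
The $N^t$ are independent standard Gaussian matrices. The factor $\chi(x)=\mathbf 1(\|x\|^2\le4d)$ discards a fraction of the samples that is exponentially small in $d$.

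**Theorem 4.** *Suppose Assumption 2.B holds and $k\le d/2$. For all $\lambda,\theta>0$ there is a constant $C$, polynomial in $K,B,\lambda^{\pm1},\theta^{\pm1}$, with the following property. Let $T\ge Cd$ and $\eta=1/\sqrt{dT}$, and draw $t$ uniformly from $\{0,\dots,T-1\}$. Then*
$$\mathbb E\Big(\frac{\|W^t_\perp\|_{\rm op}}{\sqrt m}\Big)^4\le\frac{\mathbb E\|(W^t_\perp)^\top W^t_\perp\|_F^2}{m^2}\le C\,\mathcal E,\qquad \mathcal E:=\sqrt{\frac dT}+\frac1m+\frac1d .$$

For a fixed accuracy and large $m$ and $d$, the sample size is therefore linear in $d$ and independent of the width. The terms $1/m+1/d$ are unavoidable in the middle expression whenever $\|W_\perp^t\|_F^2\asymp m$.

The proof does not require the iterates to approach a local minimum. It establishes an averaged form of Lemma 1 along the trajectory.

## 4 Implications of Flatness

### 4.1 Recovering Single-Index Directions

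Since irrelevant directions cannot produce a spike, the teacher direction can be read from the singular value decomposition. Let $k=1$, and let $\angle(W)$ be the angle between the teacher direction and a top right singular vector of $W$.

**Corollary 5.** *Suppose Assumption 2.B holds with $\sigma=\tanh$. Suppose also that $\|b\|_\infty\le1$, $m\|a\|^2\ge1/4$ and $\mathbb E[yx_\parallel]\ne0$. For every $\lambda>0$, the following hold with a constant $C$ that also depends on $\mathbb E[yx_\parallel]$.*

1. *If $\min(m,d)\ge C$, every local minimum has $\sin\angle(W)\le C/\sqrt{m\min(m,d)}$.*
2. *The iterate in Theorem 4 has $\mathbb E\sin^4\angle(W^t)\le C\mathcal E$.*

The condition on $y$ holds for every bounded, non-constant, monotone link. The link $f=\mu+c\tanh$ satisfies the hypotheses of both Corollary 5 and Proposition 3. For this link, the teacher direction is recovered although $W$ is far from every rank-one matrix in Frobenius norm.

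### 4.2 A Rank Dichotomy

**Corollary 6.** *In the setting of Theorem 2, either $W_\perp$ has full column rank $d-k$, or*
$$\|W_\perp\|_F^2\le\frac{3\varrho^2}{\lambda^2}\,{\rm rank}(W_\perp).$$

Hence a local minimum with $\|W_\perp\|_F^2\asymp m$ and bounded $\varrho$ has rank at least $\min(d-k,cm)$. The NN cannot draw its noise from only a few irrelevant directions.

### 4.3 Compressibility

Above their threshold, [MPG+23] compress the NN by truncating $W$ to rank $k$. Without collapse in Frobenius norm, truncation can raise the risk by a constant (Appendix D). The remedy is to replace the bulk by its average effect on each neuron.

Let $P$ project onto the span of $k$ top right singular vectors of $W$. With $\zeta\sim\mathcal N(0,1)$, define
$$\tilde y(x)=\sum_{i=1}^m a_i\,\tilde\sigma_i(\langle Pw_i,x\rangle+b_i),\qquad \tilde\sigma_i(h)=\mathbb E\,\sigma\big(h+\|w_i-Pw_i\|\,\zeta\big).$$
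This model has $O(k(m+d)+m)$ parameters and is computed without knowledge of the teacher.

**Proposition 7.** *If $\sigma$ is 1-Lipschitz, then $\mathbb E(\hat y-\tilde y)^2\le\|W_\perp\|_{\rm op}^2/m$ for every $W$. In particular, in the setting of Theorem 2,*
$$\mathbb E(\hat y-\tilde y)^2\le\frac{\varrho^2}{\lambda^2}\Big(\frac6m+\frac2{d-k}\Big).$$

## 5 Conclusion

With frozen biases, weight decay has two separate effects on a two-layer NN. A large weight decay removes the irrelevant weights. Any positive weight decay, together with the curvature of the loss, makes them flat. The second effect is enough for direction recovery and for compression.

Our results have the following limitations.

- Theorem 4 uses injected noise and concerns a random iterate. Its dependence on the accuracy is worse than that of [MPG+23] above their threshold. We do not prove it for plain SGD.
- Proposition 3 treats slowly varying links. We do not characterize all targets that produce a bulk.
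- Lemma 1 uses the convexity of the loss as a function of the first-layer activations, which fails in deeper NNs.

## A Proofs of Section 2

Throughout the appendix we write
$$\alpha_i=ma_i,\qquad r=\hat y-y,\qquad \nu=\|W_\perp\|_F^2/m,\qquad \phi_i=a_i\sigma(\langle w_i,x\rangle+b_i).$$
The symbols $\sigma_i'$ and $\sigma_i''$ denote derivatives of $\sigma$ at $\langle w_i,x\rangle+b_i$.

Under Assumption 2.A the loss is non-negative and 1-smooth. Hence $\ell'^2\le2\ell$ and $\ell(\hat y,y)\le2\ell(0,y)+\hat y^2$. In particular, $\ell\in L^1$ and $\ell'\in L^2$.

**Proof of Lemma 1.** Let $O_t$ rotate the $(z_1,z_2)$-plane by the angle $t$. Put $\delta_i(x)=\phi_i(O_tx)-\phi_i(x)$ and $\delta=\sum_i\delta_i$.

Replacing the single row $w_i$ by $O_t^\top w_i$ preserves the penalty and changes $\hat y$ to $\hat y+\delta_i$. For small $t$, local minimality and $\ell''\le1$ give
$$0\le\mathbb E[\ell'\delta_i]+\tfrac12\mathbb E\delta_i^2.\tag{A.1}$$
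Since $(O_tx,y)$ has the same law as $(x,y)$, we also have $\mathbb E\ell(\hat y+\delta,y)=\mathbb E\ell(\hat y,y)$. Summing (A.1) over $i$ therefore yields
$$\mathbb E\big[\ell(\hat y+\delta,y)-\ell(\hat y,y)-\ell'\delta\big]=-\mathbb E[\ell'\delta]\le\frac12\sum_i\mathbb E\delta_i^2 .$$
Because $\sigma$ is 1-Lipschitz,
$$\sum_i\mathbb E\delta_i^2\le\frac1{m^2}\sum_i\|O_t^\top w_i-w_i\|^2\le\frac{t^2}{m^2}\big(\|W_\perp e_1\|^2+\|W_\perp e_2\|^2\big).$$
The quantity $\ell(\hat y+\delta,y)-\ell(\hat y,y)-\ell'\delta$ is non-negative by convexity. After division by $t^2$, it tends to $\frac12\ell''(L\hat y)^2$ almost surely, since the Lipschitz function $\hat y$ is differentiable almost everywhere. Fatou's lemma completes the proof. ∎

Under Assumption 2.B, (A.1) holds up to $o(t^2)$ at any critical point with a positive semidefinite Hessian, and the conclusion is the same.

## B Proofs of Section 3

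### B.1 Proof of Theorem 2

If $w_i\ne0$, its preactivation has a density. By dominated convergence, $\mathcal R_\lambda$ is then differentiable in $w_i$, and
$$\lambda w_i=-\alpha_i\,\mathbb E[\ell'\sigma_i'\,x].\tag{B.1}$$
Hence $\|w_i\|\le\|\ell'\|_{L^2}/\lambda\le\varrho/\lambda$ for every $i$. For $h,h'\in\mathbb R^d$, take the inner product of (B.1) with $\langle w_i,h'\rangle h/m$ and sum over $i$. This gives
$$\frac\lambda m\langle Wh,Wh'\rangle=-\mathbb E\big[\langle h,x\rangle\,\ell'\,\partial_{h'}\hat y\big].\tag{B.2}$$

Condition on $(x_\parallel,\epsilon)$ and regard $F=\ell(\hat y,y)$ as a function of $z$. It is locally Lipschitz, both $F$ and $\nabla F$ grow at most polynomially, and $\partial_jF=\ell'\partial_j\hat y$. The operator $L$ is antisymmetric under the Gaussian measure, with $L(z_1z_2)=z_1^2-z_2^2$ and $Lz_2=z_1$. Gaussian integration by parts therefore gives
$$
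\begin{aligned}
\mathbb E_z[z_1\partial_1F-z_2\partial_2F]&=\mathbb E_z[(z_1^2-z_2^2)F]=-\mathbb E_z[z_1z_2\,LF],\\
\mathbb E_z[\partial_1F]&=\mathbb E_z[z_1F]=-\mathbb E_z[z_2\,LF].
\end{aligned}
$$
Substitute these into (B.2). For any unit vector $u\in\mathbb R^k$,
$$
\begin{aligned}
\frac\lambda m\big(\|W_\perp e_1\|^2-\|W_\perp e_2\|^2\big)&=\mathbb E[z_1z_2\,\ell'\,L\hat y],\\
\frac\lambda m\langle W_\parallel u,W_\perp e_1\rangle&=\mathbb E[\langle u,x_\parallel\rangle z_2\,\ell'\,L\hat y].
\end{aligned}\tag{B.3}
$$
A product of two independent standard Gaussians has $L^4$ norm $\sqrt3$. Write $\ell'L\hat y=(\ell'/\sqrt{\ell''})(\sqrt{\ell''}L\hat y)$. Hölder's inequality with exponents $(4,4,2)$ and Lemma 1 bound both right-hand sides of (B.3), in absolute value, by
$$\frac{\sqrt3\,\varrho}{m}\sqrt{\|W_\perp e_1\|^2+\|W_\perp e_2\|^2}.$$

Choose $e_1,e_2$ to be orthonormal eigenvectors of $W_\perp^\top W_\perp$ for its largest and smallest eigenvalues. The first line of (B.3) gives
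$$\lambda(s_{\max}^2-s_{\min}^2)\le\sqrt3\varrho\,(s_{\max}+s_{\min}),$$
which proves (3.1). Since $ns_{\min}^2\le\|W_\perp\|_F^2\le m\varrho^2/\lambda^2$, the first bound in (3.2) follows. Maximizing the second line of (B.3) over $u$ and $e_1$ gives the second. ∎

**Proof of (2.1).** For ReLU, $\langle x,\nabla\hat y\rangle=\hat y-\beta(x)$ with $|\beta(x)|\le\|b\|_\infty$. Summing (B.2) over an orthonormal basis gives
$$\frac\lambda m\|W\|_F^2=-\mathbb E[r(r+y-\beta)]\le\tfrac14\mathbb E(y-\beta)^2 .$$
Combine this with $\|\hat y\|_{L^4}\le\|b\|_\infty+3^{1/4}\|W\|_F/\sqrt m$. ∎

### B.2 Proof of Proposition 3

Here constants depend only on $\mu$ and $\lambda$. Write $\xi=x_\parallel$ and $\omega=\|W\|_F/\sqrt m$, and let $\beta\le1$ be the Lipschitz constant of $f$. Since $|r|\le1+|\mu|+|\xi|$, we have $\varrho\le C$ and $\|w_i\|\le C$.

The second derivative of $m\mathcal R_\lambda$ in the entry $v_{i1}$ is non-negative, so
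$$\lambda+\frac1m+\alpha_i\mathbb E[z_1^2\,r\sigma_i'']\ge0 .$$
Since $|\partial_1\hat y|\le\sqrt\nu$, we also have
$$|\mathbb E[(z_1^2-1)r\sigma_i'']|=|\mathbb E[z_1\partial_1(r\sigma_i'')]|\le\sqrt\nu+C\|v_i\|.$$
Therefore
$$q_i:=\lambda+\alpha_i\mathbb E[r\sigma_i'']\ge-\frac1m-\sqrt\nu-C\|v_i\|.\tag{B.4}$$

*The weights are not small.* We have $\mathbb E|r+\mu|\le|\hat y(0)|+\omega+\beta$ and $\mathbb E|\sigma_i''-\sigma''(b_i)|\le2\|w_i\|$. Inserting these into (B.4) and averaging positive parts gives
$$\frac1m\sum_i\big(\alpha_i\mu\sigma''(b_i)-\lambda\big)_+\le\frac1m+|\hat y(0)|+\beta+C\omega .$$
The variables $\alpha_i\mu\sigma''(b_i)$ are independent and uniform on $[-\lambda_c,\lambda_c]$. So the left side has mean $c_0=(\lambda_c-\lambda)^2/(4\lambda_c)$. The variable $\hat y(0)=\sum_ia_i\sigma(b_i)$ has mean zero. Neither quantity depends on $W$.

By Hoeffding's inequality, with probability at least $1-3e^{-cm}$, the left side is at least $c_0/2$ and $|\hat y(0)|\le c_0/8$. If $1/m+\beta\le c_0/8$, every local minimum then has $\omega\ge c_1$, for a constant $c_1>0$.

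*The relevant block cannot account for them.* Let $w_{i\parallel}$ be the entries of $W_\parallel$. By (B.2) and integration by parts in $\xi$,
$$\frac\lambda m\|W_\parallel\|^2=-\mathbb E[\xi r\,\partial_\xi\hat y]=-\mathbb E[(\partial_\xi\hat y-f')\,\partial_\xi\hat y]-\frac1m\sum_i\alpha_iw_{i\parallel}^2\,\mathbb E[r\sigma_i''].$$
Rearranging, and using (B.4) together with $|\partial_\xi\hat y|\le C$, we obtain
$$\mathbb E(\partial_\xi\hat y)^2=\mathbb E[f'\partial_\xi\hat y]-\frac1m\sum_iq_iw_{i\parallel}^2\le C\Big(\beta+\frac1m+\sqrt\nu\Big).$$
The Cauchy–Schwarz inequality applied to $\mathbb E[\xi r\,\partial_\xi\hat y]$ gives $\|W_\parallel\|^2/m\le C\|\partial_\xi\hat y\|_{L^2}$. Thus
$$c_1^2\le\omega^2\le\nu+C\big(\beta+1/m+\sqrt\nu\big)^{1/2}.$$
When $\beta$ and $1/m$ are small enough, this forces $\nu\ge c$. ∎

### B.3 Proof of Theorem 4

Put $\tau=\theta/d$ and $\kappa=1+K$, so that $|r|\le\kappa$. Let $\tilde{\mathbb E}[\cdot]=\mathbb E_{x,y}[\chi(x)\,\cdot\,]$, and define
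$$\Phi(W)=\frac m2\tilde{\mathbb E}\,r^2+\frac\lambda2\|W\|_F^2,\qquad G(W)=\lambda W+\chi\,r\,(\alpha\circ\sigma')\,x^\top .$$
Then $G$ is an unbiased estimate of $\nabla\Phi$. The update (3.3) reads
$$Z^t=W^t-\eta G(W^t),\qquad W^{t+1}=Z^t+\sqrt{2\eta\tau}\,N^{t+1}.$$

The Jacobian of $G$ is the symmetric matrix $\lambda I+\chi M\otimes xx^\top$, where
$$M=\tfrac1m(\alpha\circ\sigma')(\alpha\circ\sigma')^\top+r\,{\rm diag}(\alpha\circ\sigma''),\qquad\|M\|_{\rm op}\le1+\kappa .$$
It follows that
$$\|\nabla G\|_{\rm op}\le Cd,\qquad\|\nabla G\|_F^2\le Cmd^2,\qquad\|\nabla^2\Phi\|_{\rm op}\le C.\tag{B.5}$$
The Laplacian of $\Phi$ is $\Delta\Phi=\lambda md+\tilde{\mathbb E}[\|x\|^2\,{\rm tr}M]$, and
$$|{\rm tr}M(W)-{\rm tr}M(W')|\le C\sum_i|\langle w_i-w_i',x\rangle|.$$
Hence $\tau\Delta\Phi$ is $C\sqrt m$-Lipschitz in the Frobenius norm.

Our step size satisfies $\eta d=1/(\eta T)=\sqrt{d/T}$ and $\sqrt\eta\le\eta d+1/d\le\mathcal E$. Taking $T\ge Cd$ ensures $\eta d\le1$, $\eta\lambda\le\frac12$ and $\eta\|\nabla G\|_{\rm op}\le\frac12$.

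We first show that the neurons rarely leave a fixed ball.

**Lemma 8.** *There is $1\le\Lambda\le C$ such that, for all $i$ and $t$,*
$$\mathbb E\big[\|w_i^t\|^6\,\mathbf 1(\|w_i^t\|>\Lambda)\big]\le C\mathcal E,\qquad \mathbb E\big[\nu(W^t)^3\,\mathbf 1(\nu(W^t)>2\Lambda^2)\big]\le C\mathcal E .$$

**Proof.** The data term in row $i$ of $G$ has norm at most $2\kappa\sqrt d$. Its conditional mean has norm at most $\kappa$. Unrolling (3.3) writes $w_i^t$ as a sum of three vectors.

1. The contribution of $\bar w_i$ and of the conditional means has norm at most $B+\kappa/\lambda$.
2. The centered data terms are martingale differences, bounded by $3\kappa\eta\sqrt d\,(1-\eta\lambda)^j$ for $0\le j<t$. By Fact E.3, their sum has sixth moment at most $C(\eta d)^3$.
3. The injected noise is an isotropic Gaussian vector with coordinate variance at most $3\tau/\lambda$. By Fact E.2, the excess of its norm over $\sqrt{3\theta/\lambda}$ has sixth moment at most $Cd^{-3}$.

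Take $\Lambda=1+2(B+\kappa/\lambda+\sqrt{3\theta/\lambda})$. Then $\mathbb E(\|w_i^t\|-\Lambda/2)_+^6\le C\mathcal E$, which gives the first claim.

If $\nu>2\Lambda^2$, then $\nu\le\frac2m\sum_i\|w_i\|^2\mathbf 1(\|w_i\|>\Lambda)$. Jensen's inequality gives the second claim. ∎

In particular, $\mathbb E\nu(W^t)\le C$ and $\mathbb E\|G(W^t)\|_F^2\le Cmd$.

Let $p_t$ be the density of $W^t$, and define
$$J=(\nabla\Phi+\tau\nabla\log p_t)(W^t),\qquad \mathcal I_t=\mathbb E\|J\|_F^2/m .$$
We write ${\rm Ent}$ for differential entropy and ${\rm FI}$ for Fisher information. Fact E.1 justifies all integrations by parts below. In particular,
$$m\mathcal I_t=\mathbb E\|\nabla\Phi(W^t)\|_F^2-2\tau\,\mathbb E\Delta\Phi(W^t)+\tau^2\,{\rm FI}(W^t).\tag{B.6}$$

**Lemma 9.** *We have $\frac1T\sum_{t<T}\mathcal I_t\le C\mathcal E$.*

**Proof.** We track the free energy $\mathcal F_t=\mathbb E\Phi(W^t)-\tau\,{\rm Ent}(W^t)$.

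*Gradient step.* By (B.5),
$$\mathbb E\Phi(Z^t)\le\mathbb E\Phi(W^t)-\eta\,\mathbb E\|\nabla\Phi(W^t)\|_F^2+C\eta^2md .$$
For each sample, the map $W\mapsto W-\eta G(W)$ is a diffeomorphism. The sample is independent of $W^t$, and conditioning on it can only reduce entropy. Since $\log(1-u)\ge-u-u^2$ for $|u|\le\frac12$,
$$
\begin{aligned}
{\rm Ent}(Z^t)&\ge{\rm Ent}(W^t)+\mathbb E\log\det(I-\eta\nabla G)\\
&\ge{\rm Ent}(W^t)-\eta\,\mathbb E\Delta\Phi(W^t)-C\eta^2md^2 .
\end{aligned}
$$

*Heat step.* The heat equation and the Lipschitz bound on $\tau\Delta\Phi$ give
$$
\begin{aligned}
\mathbb E\Phi(W^{t+1})-\mathbb E\Phi(Z^t)&=\eta\tau\int_0^1\mathbb E\Delta\Phi\big(Z^t+\sqrt{2\eta\tau u}\,N^{t+1}\big)\,du\\
&\le\eta\tau\,\mathbb E\Delta\Phi(W^t)+Cm\eta^{3/2}.
\end{aligned}
$$
By Fact E.1, ${\rm Ent}(W^{t+1})\ge{\rm Ent}(Z^t)+\eta\tau\,{\rm FI}(W^{t+1})$.

Combining the four estimates with (B.6), we get
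$$\mathcal F_{t+1}-\mathcal F_t\le-\eta m\,\mathcal I_t+\eta\tau^2\big({\rm FI}(W^t)-{\rm FI}(W^{t+1})\big)+C\eta m\,\mathcal E .$$
Let $\gamma=\mathcal N(0,(\tau/\lambda)I)$. Up to an additive constant, $\mathcal F_t$ equals $\frac m2\mathbb E\tilde{\mathbb E}r^2+\tau\,{\rm KL}(p_t\|\gamma)$. Hence $\mathcal F_0-\mathcal F_T\le\frac m2(\kappa^2+\lambda B^2)$. Also $\tau^2{\rm FI}(W^0)=m\theta\lambda$. Summing over $t$ and dividing by $\eta mT$ proves the lemma. ∎

Next comes the averaged form of Lemma 1. For $1\le j<l\le n$, let $L_{jl}=z_j\partial_l-z_l\partial_j$, and set
$$D(W)=\frac1n\sum_{j<l}\tilde{\mathbb E}(L_{jl}\hat y)^2 .$$

**Lemma 10.** *For every $t$, we have $\mathbb ED(W^t)\le C(\mathcal I_t+\mathcal E)$.*

**Proof.** Let $X^i_{jl}=v_{ij}\partial_{v_{il}}-v_{il}\partial_{v_{ij}}$, which rotates neuron $i$ alone. It annihilates the penalty, and it satisfies $X^i_{jl}\hat y=-L_{jl}\phi_i$ and $(X^i_{jl})^2\hat y=L_{jl}^2\phi_i$.

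Both $\chi$ and $y$ are invariant under rotations of $z$, so $\tilde{\mathbb E}[rL_{jl}^2\hat y]=-\tilde{\mathbb E}(L_{jl}\hat y)^2$. Therefore
$$\frac1m\sum_i(X^i_{jl})^2\Phi=\sum_i\tilde{\mathbb E}(L_{jl}\phi_i)^2-\tilde{\mathbb E}(L_{jl}\hat y)^2 .$$
Since $\tilde{\mathbb E}(L_{jl}\phi_i)^2\le(v_{ij}^2+v_{il}^2)/m^2$, summing over $j<l$ gives
$$D\le\frac\nu m-\frac1{mn}\sum_i\sum_{j<l}(X^i_{jl})^2\Phi.\tag{B.7}$$

Write $v\wedge h=(v_jh_l-v_lh_j)_{j<l}$, so that $\|v\wedge h\|\le\|v\|\|h\|$. Let $J_i\in\mathbb R^n$ be the block of $J$ corresponding to $v_i$, and let $Q_i=v_i\wedge\nabla_{v_i}\Phi$. Because $v_i\wedge v_i=0$, we have $\|Q_i\|\le\kappa\|v_i\|$.

Each $X^i_{jl}$ is divergence free, so integration by parts gives
$$-\tau\sum_{j<l}\mathbb E\,(X^i_{jl})^2\Phi=\sum_{j<l}\mathbb E\big[X^i_{jl}\Phi\cdot\tau X^i_{jl}\log p_t\big]=\mathbb E\langle Q_i,\;v_i\wedge J_i-Q_i\rangle .$$
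If $\|v_i\|\le\Lambda$, the last integrand is at most $\frac14\|v_i\wedge J_i\|^2\le\Lambda^2\|J_i\|^2$. Otherwise it is at most $\kappa\|v_i\|^2\|J_i\|\le\|J_i\|^2+\kappa^2\|v_i\|^4$.

Sum over $i$ and apply Lemma 8. Since $\tau n\ge\theta/2$, the claim follows from (B.7). ∎

**Proof of Theorem 4.** Let $\Gamma=W_\perp^\top W_\perp/m$. We bound
$$S=\frac1m\langle\nabla_{W_\perp}\Phi,\,W_\perp\Gamma\rangle_F=\lambda\|\Gamma\|_F^2+\tilde{\mathbb E}\big[r\,\langle\nabla_z\hat y,\Gamma z\rangle\big]$$
from both sides.

For the lower bound, we use Lagrange's identity
$$\|z\|^2\|\nabla_z\hat y\|^2=\sum_{j<l}(L_{jl}\hat y)^2+\langle z,\nabla_z\hat y\rangle^2 .$$
We have $\mathbb E_x\langle z,\nabla_z\hat y\rangle^2\le\nu$ and $\mathbb E_z[\|\Gamma z\|^2/\|z\|^2]=\|\Gamma\|_F^2/n$. By the Cauchy–Schwarz inequality,
$$S\ge\lambda\|\Gamma\|_F^2-\kappa\|\Gamma\|_F\sqrt{D+\nu/n}\ge\frac\lambda2\|\Gamma\|_F^2-C\Big(D+\frac\nu n\Big).\tag{B.8}$$

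For the upper bound, the vector field $W_\perp\mapsto W_\perp\Gamma$ has divergence $(m+n+1)\nu$. Integration by parts at $W=W^t$ gives
$$\mathbb ES=\frac1m\mathbb E\langle J_\perp,W_\perp\Gamma\rangle_F+\frac{\tau(m+n+1)}m\,\mathbb E\nu ,$$
where $J_\perp$ has rows $J_i$. The last term is at most $C\mathcal E$. Since $\|W_\perp\Gamma\|_F\le\sqrt{m\nu}\,\|\Gamma\|_F$ and $\|\Gamma\|_F\le\nu$, Young's inequality gives
$$\frac1m\langle J_\perp,W_\perp\Gamma\rangle_F\le\frac\lambda4\|\Gamma\|_F^2+\frac Cm\|J\|_F^2+\nu^3\,\mathbf 1(\nu>2\Lambda^2).$$

Together with (B.8) and Lemmas 8 and 10, this shows $\mathbb E\|\Gamma(W^t)\|_F^2\le C(\mathcal I_t+\mathcal E)$. Averaging over $t$ and applying Lemma 9 completes the proof. ∎

## C Proofs of Section 4

**Proof of Corollary 5.** Let $\Phi_0=m\mathcal R_\lambda$. As in (B.5), its gradient is $C$-Lipschitz. At the point $[0\ \ W_\perp]$, the neurons are independent of $(x_\parallel,y)$. So the $i$th entry of $\nabla_{W_\parallel}\Phi_0$ there equals
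$$-\alpha_i\,\mathbb E[yx_\parallel]\;\mathbb E\tanh'(\langle v_i,z\rangle+b_i).$$
Suppose $\nu\le C_0$ for a constant $C_0$. At most $m/8$ neurons have $\|v_i\|^2>8C_0$. The remaining neurons have $\sum\alpha_i^2\ge m/8$, and each has $\mathbb E\tanh'(\langle v_i,z\rangle+b_i)\ge c$. Therefore
$$\nu\le C_0\quad\Longrightarrow\quad\|\nabla_{W_\parallel}\Phi_0(W)\|+C\|W_\parallel\|\ge c\sqrt m.\tag{C.1}$$
Let $(\hat u_\parallel,\hat u_\perp)$ be a unit top right singular vector of $W$, so that $\sin\angle(W)=\|\hat u_\perp\|$.

*Part 1.* At a local minimum, $\nu\le\kappa^2/\lambda^2$ and the gradient vanishes. So (C.1) gives $\|W\|_{\rm op}^2\ge cm$. For $\min(m,d)\ge C$, (3.2) gives $s_{\max}^2\le cm/2$. The eigenvector equation reads
$$\big(\|W\|_{\rm op}^2I-W_\perp^\top W_\perp\big)\hat u_\perp=W_\perp^\top W_\parallel\,\hat u_\parallel .$$
By (3.2), $\|\hat u_\perp\|\le Cs_{\max}/m\le C/\sqrt{m\min(m,d)}$.

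*Part 2.* Expand the squared norm of the $W_\parallel$-block of $J$ as in (B.6). This block has $m$ coordinates and $\|\nabla^2\Phi\|_{\rm op}\le C$, so
$$\mathbb E\|\nabla_{W_\parallel}\Phi(W^t)\|^2\le m\mathcal I_t+C\tau m .$$
By the Cauchy–Schwarz and Chebyshev inequalities,
$$\|\nabla_{W_\parallel}(\Phi-\Phi_0)\|^2\le m\kappa^2\,\mathbb P(\|x\|^2>4d)\le Cm/d .$$
Now use Markov's inequality, Lemmas 8 and 9, and (C.1) with $C_0=2\Lambda^2$. They show that $\|W^t\|_{\rm op}\ge c\sqrt m$ outside an event of probability $C\mathcal E$. Since $\|\hat u_\perp\|\le\|W_\perp\|_{\rm op}/\|W\|_{\rm op}$, the claim follows from Theorem 4. ∎

**Proof of Corollary 6.** If the rank is below $d-k$, then $s_{\min}=0$. Apply (3.1) to the inequality $\|W_\perp\|_F^2\le s_{\max}^2\,{\rm rank}(W_\perp)$. ∎

**Proof of Proposition 7.** By construction, $\tilde y=\mathbb E[\hat y\mid Px]$. The matrix $[W_\parallel\ \ 0]$ has rank at most $k$, so the Eckart–Young theorem gives $\|W(I-P)\|_{\rm op}\le\|W_\perp\|_{\rm op}$. Since $\|a\|\le m^{-1/2}$, the function $\hat y$ is $\|W_\perp\|_{\rm op}/\sqrt m$-Lipschitz in $(I-P)x$. Apply Fact E.2 conditionally on $Px$, and then (3.2). ∎

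## D Examples of Sharpness

**The length of the window, and the failure of truncation.** Take ReLU, the squared loss, $k=0$, $y\equiv1$, $a_i=1/m$, $b=0$ and $d>m$. Fix $\lambda>0$, let $W$ be a global minimizer, and let $m\to\infty$.

If all neurons equal one vector of norm $h$, then $\mathcal R_\lambda=\frac12-h/\sqrt{2\pi}+O(h^2)$. Hence $R(W)\le\frac12-c$. Since $R(W)\ge\frac12-\mathbb E\hat y$, some neuron has $\|w_i\|\ge c$.

Here $s_{\min}=0$, so (2.1) and (3.1) give $s_{\max}=O(1)$. Thus $\hat y$ is $O(m^{-1/2})$-Lipschitz, and $\|r-\mathbb Er\|_{L^4}\to0$ by Fact E.2. Then (B.1) gives
$$\lambda\|w_i\|=\big|\mathbb E\big[r\,\sigma(\langle w_i,x\rangle/\|w_i\|)\big]\big|=\frac{\varrho}{\sqrt{2\pi}}+o(1).$$
Therefore
$$s_{\max}-s_{\min}\ge\|w_i\|=(1+o(1))\frac{\varrho}{\sqrt{2\pi}\,\lambda}.$$

Now truncate $W$ to its top $j=o(m)$ singular values. The result has squared Frobenius norm at most $js_{\max}^2=o(m)$, so its output tends to zero in $L^2$. Its risk tends to $\frac12$, which exceeds $R(W)$ by a constant.

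**Curvature of the loss.** Take tanh, $y\equiv3$, $a_i=1/m$, $b_i=-1$ and the Huber loss, which here equals $y-\hat y-\frac12$. Then
$$\mathcal R_\lambda=\frac52+\frac1m\sum_i\psi(\|w_i\|),\qquad\psi(h)=\frac\lambda2h^2-\mathbb E\tanh(h\zeta-1),\quad\zeta\sim\mathcal N(0,1).$$
For $0<\lambda<\tanh''(-1)$ we have $\psi'(0)=0$ and $\psi''(0)<0$, so $\psi$ has a minimizer $h_*>0$. Setting every neuron equal to the same irrelevant vector of norm $h_*$ gives a global minimizer with $s_{\max}-s_{\min}=h_*\sqrt m$.

## E Auxiliary Lemmas

We use three standard facts.

**Fact E.1** (de Bruijn's identity and Stam's inequality [Sta59]). Let $Z$ have finite moments of all orders, and let $N$ be an independent standard Gaussian vector. For $u>0$, the vector $Z_u=Z+\sqrt uN$ has a smooth positive density $p$. The quantities ${\rm Ent}(Z_u)=-\mathbb E\log p(Z_u)$ and ${\rm FI}(Z_u)=\mathbb E\|\nabla\log p(Z_u)\|^2$ are finite, and
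$${\rm Ent}(Z_u)\ge{\rm Ent}(Z),\qquad\frac{d}{du}{\rm Ent}(Z_u)=\frac12{\rm FI}(Z_u).$$
Moreover, ${\rm FI}(Z_u)$ is non-increasing in $u$. By Gaussian integration by parts, $\mathbb E\langle\Psi,\nabla\log p\rangle(Z_u)=-\mathbb E\,{\rm div}\,\Psi(Z_u)$ whenever $\Psi$ is $C^1$ and both $\Psi$ and $\nabla\Psi$ grow at most polynomially.

**Fact E.2** (Gaussian Poincaré inequality and concentration [BLM13]). If $h$ is $\beta$-Lipschitz and $N$ is standard Gaussian, then ${\rm Var}\,h(N)\le\beta^2$ and $\|h(N)-\mathbb Eh(N)\|_{L^6}\le C\beta$, with $C$ an absolute constant.

**Fact E.3** ([Pin94]). If $Y_j$ are martingale differences in a Euclidean space with $\|Y_j\|\le c_j$, then
$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_jc_j^2}\Big).$$
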